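# Size lower bounds for the morphological binarization of a single convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Binary Morphological Neural Network of Aouad and Talbot binarizes a convolutional neuron by replacing it with one erosion or dilation, which in general introduces an error. We show that a few extra neurons cannot remove this error, even when the weights are already $\pm1$.

Fix a dimension $D\ge2$. For almost all $\pm1$ kernels of side $k$, every translation-invariant network of $o(k^{(D-1)/2})$ morphological neurons is wrong on at least a fraction $1/2-o(1)$ of the pixels of an explicit set of periodic test images. Depth, complementation and the size of the structuring elements are unrestricted. On these test images, the bound is sharp up to a constant factor for $D=3$, and its exponent cannot be raised for $D=2$. If the structuring elements fit in the kernel, a second test set gives a larger bound, of order $k^{2/3}/\log k$ in the plane.

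The obstruction comes from weight sharing. Given one extra input channel holding a fixed grid, $O(\log^3k)$ neurons reproduce any $\pm1$ kernel exactly on all images.

## 1. Introduction

The basic unit of a binary-weight convolutional network is a thresholded convolution with weights $\pm1$ [7, 20]. Aouad and Talbot [4, 5] base binarization on different units: erosions, dilations, unions and intersections, each possibly complemented. In their Binary Morphological Neural Network (BiMoNN), a neuron is *activated* when it coincides with such a unit after thresholding. It can then be binarized without loss. The other neurons are projected onto a nearby unit, and regularization moves the weights toward constant ones to reduce the resulting error. A natural improvement would be to spend several morphological neurons on each non-activated one. We ask how many are needed.

Finitely many always suffice, by the representation theory of morphological operators [6, 15, 16]. Angulo [2] asks about the expressiveness of the deep versions of these representations, and gives representations of convolutional layers with exponentially many structuring elements (SEs) [3].

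Lower bounds are harder to obtain. Directly counting networks gives nothing, because one SE contains as many bits as the binary kernel. Bounds for majority in small-depth circuits [9] give nothing at logarithmic depth. Costs of symmetry are known for other architectures, such as permutation-invariant networks [24] and two-layer equivariant ReLU networks [8]. We know of no earlier polynomial lower bound for simulating a binary-weight convolution by morphological networks with complementation, arbitrary depth and SEs as large as the kernel.

Our argument uses periodic stripe images, which we call gratings. On a grating, a convolution sees the *sums* of its weights along the stripes. An erosion or a dilation only sees *which* stripes its SE meets. Taken over all orientations, the second kind of data contains far fewer bits than the first. We contribute the following.

- In §2, we define the networks and the test images. The model includes binarized BiMoNNs with one binary input and one output channel, and it allows the $1\times1$ neurons to keep real weights.
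- In §3, we prove that, for $D\ge2$ and almost all kernels, of order $k^{(D-1)/2}$ neurons are needed to beat random guessing on gratings by a fixed margin. If the SEs fit in the kernel, the bound becomes $k^{D^2/(2D+2)}/\log k$ and also holds for $D=1$.
- In §4, we construct networks that match the first bound on its test set: up to a constant for $D=3$, and up to an arbitrarily small power, along suitable primes, for $D=2$. We also show that a grid channel lowers the cost to $O(\log^3k)$ on all images.

All proofs are in Appendix A.

## 2. Binarized Morphological Networks

### 2.1. Neurons

The dimension $D$ is fixed, and all constants may depend on it. A binary image is a set $X\subset\mathbb Z^D$. The kernel support $\Omega\subset\mathbb Z^D$ is the centered cube of odd side $k\ge3$. For a finite nonempty SE $E\subset\mathbb Z^D$, let

$$\mathrm{dil}_E(X)=\{x:(x+E)\cap X\neq\emptyset\},\qquad \mathrm{ero}_E(X)=\{x:x+E\subset X\}.$$

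The usual reflection in the dilation is absorbed in $E$.

**Definition 2.1 (Binarized network).** A *binarized network* of size $N$ computes channels $Y_0=X,Y_1,\dots,Y_N$ and outputs $Y_N$. Each $Y_i$, $i\ge1$, is one of the following, or its complement:

- a *spatial neuron* $\mathrm{dil}_E(Y_j)$ or $\mathrm{ero}_E(Y_j)$, with $j<i$ and its own SE $E$;
- a *pointwise neuron*, that is, the union or the intersection of any number of earlier channels.

In a *hybrid network*, a pointwise neuron may be any threshold $\{x:\sum_{j<i}\lambda_j\mathbf 1_{Y_j}(x)>b\}$ with real parameters.

Spatial and pointwise neurons are the binarized BiSE and LUI neurons of [5]. Skip connections are free. Hybrid networks include binarized networks, and also those whose last $1\times1$ layer is kept real and then thresholded.

**Definition 2.2 (Binary-weight neuron).** For $w\in\{\pm1\}^\Omega$,

$$\chi_w(X)=\Big\{x:\sum_{y\in\Omega}w_y\mathbf 1_X(x+y)>0\Big\}.$$

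Every $\chi_w$ has a binarized network of size $O(k^D)$, made of $k^D$ translations followed by a counting circuit.

### 2.2. Gratings

**Definition 2.3 (Test set).** For a prime $p$, a vector $a\in\mathbb F_p^D\setminus\{0\}$ and $t\in\mathbb F_p$, the *grating of period $p$* with these parameters is

$$H(p,a,t)=\{x\in\mathbb Z^D:a\cdot x\equiv t \pmod p\}.$$

A *test set* $\mathcal H$ is a finite nonempty set of gratings closed under translation. We write $\mathcal G_p$ for the set of all gratings of period $p$.

The members of $\mathcal G_p$ correspond to the affine hyperplanes of $\mathbb F_p^D$, so $p^D\le|\mathcal G_p|\le2p^D$.

**Definition 2.4 (Labeling and error).** The *labeling* of a translation-invariant operator $\Gamma$ assigns $+1$ to $H\in\mathcal H$ if $0\in\Gamma(H)$, and $-1$ otherwise. The error $\mathrm{err}_{\mathcal H}(\Gamma,w)$ is the fraction of $\mathcal H$ on which the labelings of $\Gamma$ and $\chi_w$ differ.

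By translation invariance, this is also the density of wrong pixels, averaged over the test images. Random guessing has expected error $1/2$.

## 3. Lower Bounds on Binarization

### 3.1. Arbitrary structuring elements

**Theorem 3.1 (Chance-level error).** *Let $D\ge2$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $k$ and every prime $p\in[k,2k]$. For all but a fraction $\varepsilon$ of the kernels $w\in\{\pm1\}^\Omega$, every hybrid network $\Gamma$ of size at most $c\,k^{(D-1)/2}$ satisfies*

$$\mathrm{err}_{\mathcal G_p}(\Gamma,w)\ge\tfrac12-\varepsilon .$$

The network may depend on $w$ in any way. The theorem therefore applies to every method of projection or retraining, exact or approximate.

The exponent has a simple origin. Call the set of gratings that meet $E$ the *shadow* of $E$. On $\mathcal G_p$, a network depends on its SEs only through their shadows. There are $2^{p^D}$ subsets of $\mathbb F_p^D$, but we show that they cast only $\exp O(p^{(D+1)/2})$ shadows. Predicting the labeling of a random kernel better than chance takes of order $p^D$ bits. The ratio is $p^{(D-1)/2}$.

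The practical regularizers of [5] move a kernel toward weights that are constant on some $S\subset\Omega$ and zero elsewhere. Reaching such weights does not remove the obstruction.

**Corollary 3.2 (Constant weights).** *Let $D\ge2$, $\varepsilon>0$, and let $k$ be a large prime. For all but a fraction $\varepsilon$ of the sets $S\subset\Omega$, the conclusion of Theorem 3.1 holds on $\mathcal G_k$ for the neuron with weights $\mathbf 1_S$ and bias $k^{D-1}/2$.*

### 3.2. Structuring elements inside the kernel

In [5], the SE replacing a neuron is a subset of its kernel support. Under this restriction, the shadows for different periods constrain one another, and we can test many periods at once.

**Theorem 3.3 (Bounded SEs).** *Let $D\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for all large $k$, an explicit test set $\mathcal H_k$ has the following property. For all but a fraction $\varepsilon$ of the kernels $w\in\{\pm1\}^\Omega$, every hybrid network $\Gamma$ with all SEs contained in $\Omega$ and size at most*

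$$c\,\frac{k^{D^2/(2D+2)}}{\log k}$$

*satisfies $\mathrm{err}_{\mathcal H_k}(\Gamma,w)\ge\frac12-\varepsilon$.*

The exponent is $1/4$ for signals, $2/3$ for images and $9/8$ for volumes.

## 4. Upper Bounds

### 4.1. Sharpness on gratings

**Theorem 4.1 (Fitting every labeling).**

1. *Let $D=3$ and let $p\ge23$ be prime. Every labeling of $\mathcal G_p$ is realized by a union of $6p$ complemented dilations of the input.*
2. *Let $D=2$ and fix a prime $r\ge5$. For all large primes $p\equiv\pm1\pmod r$, every labeling of $\mathcal G_p$ is realized by a binarized network of size $O_r(p^{1/2+2/(r-1)}\log^2p)$.*

Thus, for a typical three-dimensional kernel, $ck$ neurons at any depth stay near chance level on $\mathcal G_p$, while $12k+1$ neurons at depth two make no error there. The constructions rely on known induced matchings in finite geometry: the elliptic paraboloid with its tangent planes (see [10, §9]), and Pohoata's point–line matchings [18].

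### 4.2. Binarization with a grid channel

We now give the network positional information, in the spirit of coordinate channels [14]. The neurons and the target operator are unchanged.

**Theorem 4.2 (Grid channel).** *Let $L$ be the power of two with $2k\le L<4k$, and supply the fixed image $(L\mathbb Z)^D$ as a second input channel. For every $w\in\{\pm1\}^\Omega$, a binarized network of size $O(\log^3k)$, with all SEs contained in $\Omega$, outputs $\chi_w(X)$ for every image $X$.*

### 4.3. Discussion

Table 1 collects the bounds. Although $\chi_w$ is translation-invariant, requiring every intermediate channel to be translation-invariant raises its typical cost from polylogarithmic to polynomial in $k$.

| Network | Inputs | $D=2$ | $D=3$ |
|---|---|---|---|
| Arbitrary SEs | $\mathcal G_p$ | between $k^{1/2}$ and $k^{1/2+\gamma}$ | $k$ |
| SEs in $\Omega$ | all images | between $k^{2/3}/\log k$ and $k^2$ | between $k^{9/8}/\log k$ and $k^3$ |
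| SEs in $\Omega$, grid channel | all images | at most $\log^3k$ | at most $\log^3k$ |

*Table 1. Size needed for exactness with a typical kernel, up to constants. The upper bound $k^{1/2+\gamma}$ holds, for each $\gamma>0$, for a positive proportion of the primes $p$.*

The lower bounds are asymptotic and concern random kernels on exactly periodic inputs. They rule out general guarantees, but they do not predict the error of a trained kernel on natural images. On finite zero-padded images, they concern the pixels whose receptive field avoids the border, since a visible border provides positional information.

## 5. Conclusion

Exact morphological binarization cannot be extended to all neurons with a constant or polylogarithmic overhead while remaining translation-invariant. This already fails for $\pm1$ weights and for constant weights, and it fails for approximate binarization on gratings. One grid channel restores a polylogarithmic overhead for binary weights. The optimal exponent on all images, without that channel, remains open.

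## A. Proofs

### A.1. Three lemmas

Let $\mathcal H$ be a test set of $T$ gratings whose periods $p_H$ lie in $[M,2M]$, with $M\ge1$. For a finite nonempty $V\subset\mathbb Z^D$, define $A:\mathbb R^V\to\mathbb R^{\mathcal H}$ by

$$(Ag)_H=\sum_{x\in V}g(x)\Big(\mathbf 1_H(x)-\frac1{p_H}\Big).$$

This is a centered version of the finite Radon transform [17]. For $B\ge1$, we say that $\mathcal H$ is *$B$-spread on $V$* if the Euclidean operator norm satisfies

$$\|A\|^2\le B|V|/M .$$

The shadow of a set $E$ is $\mathrm{sh}(E)=\{H\in\mathcal H:H\cap E\ne\emptyset\}$.

The first lemma combines a spectral incidence estimate of the kind in [23] with the Kleitman–Winston method [12]. Alon and Rödl [1] use a similar combination to count independent sets in expanders.

**Lemma A.1 (Few shadows).** *If $\mathcal H$ is $B$-spread on $V$, then the subsets of $V$ have at most*

$$2^{s}\,(|V|+1)^{\lceil4M\ln T\rceil}$$

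*distinct shadows, where $s=4\sqrt{B|V|M}$.*

*Proof.* For a nonempty $\mathcal L\subset\mathcal H$, let $P(\mathcal L)$ be the set of points of $V$ that lie in fewer than $|\mathcal L|/(4M)$ members of $\mathcal L$. Since $1/p_H\ge1/(2M)$, every $x\in P(\mathcal L)$ satisfies $(A^{\top}\mathbf 1_{\mathcal L})(x)<-|\mathcal L|/(4M)$. Hence

$$|P(\mathcal L)|\,\frac{|\mathcal L|^2}{16M^2}\le\|A^{\top}\mathbf 1_{\mathcal L}\|^2\le\frac{B|V|}{M}\,|\mathcal L|,$$

that is,

$$|P(\mathcal L)|\,|\mathcal L|\le s^2. \tag{1}$$

Given $E\subset V$, start with $\mathcal L=\mathcal H$. As long as $|\mathcal L|>s$ and $E\not\subset P(\mathcal L)$, record a point $x\in E\setminus P(\mathcal L)$ and delete from $\mathcal L$ all gratings containing $x$.

Each step multiplies $|\mathcal L|$ by at most $1-1/(4M)$. As $s\ge1$, there are at most $\lceil4M\ln T\rceil$ steps. So there are at most $(|V|+1)^{\lceil4M\ln T\rceil}$ possible records, and the record determines the final $\mathcal L$.

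Fix a record. If $|\mathcal L|\le s$, then at most $2^s$ shadows are possible, because every grating outside $\mathcal L$ meets $E$. Otherwise $E\subset P(\mathcal L)$, and $|P(\mathcal L)|<s$ by (1). There are then at most $2^s$ possible sets $E$. ∎

**Lemma A.2 (Few labelings).** *Suppose the allowed SEs have at most $K$ distinct shadows. Then the hybrid networks of size at most $N$ have at most $\big(8NK(T+1)^{N+1}\big)^N$ distinct labelings of $\mathcal H$.*

*Proof.* By appending identity neurons, assume the size is exactly $N$. Each channel is a translation-invariant operator of the input, so it has a labeling. Fix the labelings of $Y_0,\dots,Y_{i-1}$. We count the possible labelings of $Y_i$.

Suppose $Y_i=\mathrm{dil}_E(Y_j)$, and let $H=H(p,a,t)$. By translation invariance, $e\in Y_j(H)$ if and only if $Y_j$ gives the label $+1$ to $H-e=H(p,a,t-a\cdot e)$. So $Y_i$ labels $H$ with $+1$ if and only if $Y_j$ labels $H(p,a,t-u)$ with $+1$ for some $u$ in

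$$\{a\cdot e \bmod p:e\in E\}=\{u:H(p,a,u)\in\mathrm{sh}(E)\}.$$

All these gratings are translates of $H$, so they belong to $\mathcal H$. For an erosion, replace "some" by "every". The labeling of a spatial neuron is therefore determined by its source $j$, its type, the choice of complementation and $\mathrm{sh}(E)$. This gives at most $4NK$ possibilities.

For a pointwise neuron, the earlier labelings associate a fixed point of $\{0,1\}^i$ with each grating, and the neuron cuts these $T$ points by a half-space. Half-spaces in $\mathbb R^i$ have VC dimension $i+1\le N+1$. By Sauer's lemma [21], a class of VC dimension $d$ cuts out at most $(T+1)^d$ subsets of $T$ points. With complementation, this gives at most $2(T+1)^{N+1}$ possibilities.

The sum of the two counts is at most their product. Multiplying over $i=1,\dots,N$ proves the lemma. ∎

For the third lemma we use Talagrand's inequality, in the form of [22, Theorem 2.1.13]. There are absolute constants $c_0,C_0>0$ such that, for every convex $\Lambda$-Lipschitz function $G:\mathbb R^n\to\mathbb R$ and uniform $w\in\{\pm1\}^n$,

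$$\Pr\big(|G(w)-\mathbb EG(w)|\ge t\big)\le C_0\,e^{-c_0t^2/\Lambda^2}. \tag{2}$$

**Lemma A.3 (Random kernels are unpredictable).** *For all $B\ge1$ and $\varepsilon>0$, there are $c_1,C_1>0$ with the following property. Let $n=|\Omega|$. Suppose that $\mathcal H$ is $B$-spread on $\Omega$ and that $M$, $n/M$ and $T/M$ are at least $C_1$. Let $\mathcal F\subset\{\pm1\}^{\mathcal H}$ satisfy $|\mathcal F|\le e^{c_1T}$. Then, for all but a fraction $\varepsilon$ of the kernels $w$, every $\sigma\in\mathcal F$ differs from the labeling of $\chi_w$ on at least $(\frac12-\varepsilon)T$ gratings.*

*Proof.* Take $w$ uniformly at random. Put $h=n/M$, $\eta=\varepsilon^2/32$ and $\tau=\eta\sqrt h$, and let

$$\varphi(t)=\max\big(-1,\min(1,t/\tau)\big).$$

Let $z_H=\sum_{x\in H\cap\Omega}w_x$. The label $y_H$ given by $\chi_w$ is $+1$ if $z_H>0$ and $-1$ otherwise. Finally, let

$$u_H=(Aw)_H=z_H-\frac1{p_H}\sum_{x\in\Omega}w_x .$$

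**First step: $y_H$ is close to $\varphi(u_H)$ on average.** Applying $A$ to the constant function $1$ gives

$$\sum_H\big(|H\cap\Omega|-n/p_H\big)^2\le Bhn .$$

Since $n/p_H\ge h/2$, at most $16Bn/h=16BM$ gratings have $|H\cap\Omega|<h/4$.

A sum of $m$ independent signs takes any given value with probability at most $1/\sqrt m$. Each of the remaining gratings therefore satisfies

$$\Pr(|z_H|<\tau)\le(2\tau+1)\frac2{\sqrt h}=4\eta+\frac2{\sqrt h}.$$

We have $y_H=\varphi(z_H)$ when $|z_H|\ge\tau$, and $|y_H-\varphi(z_H)|\le2$ always. Moreover,

$$\mathbb E|\varphi(z_H)-\varphi(u_H)|\le\frac{\sqrt n}{M\tau}=\frac1{\eta\sqrt M}.$$

So $R=\frac1T\sum_H|y_H-\varphi(u_H)|$ satisfies

$$\mathbb ER\le\frac{32BM}T+8\eta+\frac4{\sqrt h}+\frac1{\eta\sqrt M}\le\frac{\varepsilon^2}2$$

when $C_1$ is large. By Markov's inequality, $\Pr(R>\varepsilon)\le\varepsilon/2$.

**Second step: no member of $\mathcal F$ correlates with $\varphi(u)$.** For $\sigma\in\mathcal F$, let $F_\sigma(w)=\sum_H\sigma_H\varphi(u_H)$. This is an odd function of $w$, so its mean is zero. We have $\sigma_H\varphi(u_H)=\varphi(\sigma_Hu_H)$ and $\varphi(t)=[t/\tau+1]_+-[t/\tau-1]_+-1$, where $[t]_+=\max(t,0)$. Hence

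$$F_\sigma=G^+-G^--T,\qquad G^\pm(w)=\sum_H\big[\sigma_H(Aw)_H/\tau\pm1\big]_+ .$$

Both functions $G^\pm$ are convex on $\mathbb R^\Omega$, with Lipschitz constant at most $\sqrt T\,\|A\|/\tau\le\sqrt{BT}/\eta$. If $F_\sigma\ge\varepsilon T$, one of them deviates from its mean by at least $\varepsilon T/2$. By (2),

$$\Pr(F_\sigma\ge\varepsilon T)\le2C_0\,e^{-2c_1T},\qquad\text{where } c_1=\frac{c_0\varepsilon^2\eta^2}{8B}.$$

By a union bound, the probability that this happens for some $\sigma\in\mathcal F$ is at most $2C_0e^{-c_1T}$. This is at most $\varepsilon/2$ when $C_1$ is large.

With probability at least $1-\varepsilon$, every $\sigma\in\mathcal F$ thus satisfies

$$\sum_H\sigma_Hy_H\le F_\sigma+TR\le2\varepsilon T.$$

The number of disagreements is $\frac12(T-\sum_H\sigma_Hy_H)\ge(\frac12-\varepsilon)T$. ∎

We check spreadness by Fourier analysis. Let $\hat g(\xi)=\sum_xg(x)e^{2\pi i\,\xi\cdot x}$. A test set is a disjoint union of parallel classes $\{H(p,a,t):t\in\mathbb F_p\}$. For each class, Parseval's identity on $\mathbb Z/p\mathbb Z$ gives

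$$\sum_t(Ag)_{H(p,a,t)}^2=\frac1p\sum_{j=1}^{p-1}|\hat g(ja/p)|^2 .$$

Different classes contribute disjoint sets of frequencies $ja/p\in(\mathbb R/\mathbb Z)^D$. If $\Xi$ is the set of all these frequencies, then

$$\|Ag\|^2\le\frac1M\sum_{\xi\in\Xi}|\hat g(\xi)|^2. \tag{3}$$

### A.2. Proof of Theorem 3.1 and Corollary 3.2

Take $\mathcal H=\mathcal G_p$ and $M=p$. Let $Q\supset\Omega$ be the centered cube of side $p$. The set $\Xi$ consists of the nonzero frequencies with denominator $p$. By (3) and Parseval's identity on $(\mathbb Z/p\mathbb Z)^D$, every $g$ supported in $Q$ satisfies

$$\|Ag\|^2\le p^{D-1}\|g\|^2 .$$

So $\mathcal G_p$ is $1$-spread on $Q$. Since $p\le2k$, it is $2^D$-spread on $\Omega$.

Every SE has the same shadow as its reduction modulo $p$ into $Q$. By Lemma A.1 with $V=Q$, the number $K$ of shadows of all SEs satisfies

$$\ln K=O\big(p^{(D+1)/2}+p\log^2p\big)=O\big(p^{(D+1)/2}\big),$$

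where we used $D\ge2$.

Let $\mathcal F$ be the set of labelings of the hybrid networks of size at most $N$, where $N\le k^{(D-1)/2}$. Lemma A.2 gives

$$\ln|\mathcal F|=O\big(N\ln K+N^2\log p\big)=O\big(Np^{(D+1)/2}\big).$$

Let $c_1$ be the constant of Lemma A.3 for $B=2^D$. Since $T\ge p^D$, we have $\ln|\mathcal F|\le c_1T$ for $N=\lfloor c\,k^{(D-1)/2}\rfloor$ and $c$ small enough. The quantities $M$, $k^D/M$ and $T/M$ all tend to infinity with $k$. Lemma A.3 proves the theorem.

For the corollary, take $p=k$ and $S=\{y:w_y=1\}$. Every grating $H\in\mathcal G_k$ meets $\Omega$ in exactly $k^{D-1}$ points, so

$$\sum_{y\in H\cap\Omega}w_y=2|S\cap H|-k^{D-1}.$$

The neuron with weights $\mathbf 1_S$ and bias $k^{D-1}/2$ therefore has the same labeling as $\chi_w$. The map $w\mapsto S$ is a bijection. ∎

### A.3. Proof of Theorem 3.3

We use the multidimensional large sieve [11]. If the points of $\Xi\subset(\mathbb R/\mathbb Z)^D$ are at mutual sup-norm distance at least $\delta$, and $g$ is supported in a cube of side $k$, then

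$$\sum_{\xi\in\Xi}|\hat g(\xi)|^2\le C_D\,(k+1/\delta)^D\,\|g\|^2. \tag{4}$$

**The test set.** Put $M=k^{D/(D+1)}$, so that $n=k^D=M^{D+1}$, and put $\rho=M^{1-1/D}/6$. For a prime $p\in[M,2M]$, call a one-dimensional subspace of $\mathbb F_p^D$ *good* if it contains the reduction of no nonzero integer vector $v$ with $\|v\|_\infty\le\rho$.

There is no such $v$ if $\rho<1$. Otherwise there are at most $(3\rho)^D\le p^{D-1}/2$ of them. As $\rho<p$, each has a nonzero reduction and lies in exactly one subspace. There are at least $p^{D-1}$ subspaces, so at least $p^{D-1}/2$ are good.

Let $\mathcal H_k$ consist of all $H(p,a,t)$ such that $p\in[M,2M]$ is prime and $a$ spans a good subspace. By the prime number theorem, its size satisfies

$$c_2\,\frac{n}{\log k}\le T=O(n)$$

for a constant $c_2>0$.

**Spreadness.** Let $b/p$ and $b'/p'$ be distinct points of $\Xi$. Choose the integer vectors $b,b'$ so that $\|b/p-b'/p'\|_\infty$ is their distance on the torus. The integer vector $v=p'b-pb'$ is nonzero. Its reduction modulo $p$ is a multiple of $b$, so it lies in a good subspace. Hence $\|v\|_\infty>\rho$, and

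$$\Big\|\frac bp-\frac{b'}{p'}\Big\|_\infty>\frac{\rho}{4M^2}=\frac1{24k}.$$

By (3) and (4), $\mathcal H_k$ is $B$-spread on $\Omega$ for a constant $B$ depending only on $D$.

**Counting.** By Lemma A.1, the number $K$ of shadows of subsets of $\Omega$ satisfies

$$\ln K=O\big(\sqrt{nM}+M\log^2k\big)=O\big(\sqrt{nM}\big),$$

because $\sqrt{nM}\ge M^{3/2}$. For $N\le\sqrt{n/M}$, Lemma A.2 bounds the logarithm of the number of labelings by $O(N\sqrt{nM})$. This is at most $c_1T$ when

$$N\le c\,\frac{\sqrt{n/M}}{\log k}=c\,\frac{k^{D^2/(2D+2)}}{\log k}$$

and $c$ is small enough. The quantities $M$, $n/M=M^D$ and $T/M\ge c_2M^D/\log k$ tend to infinity. Lemma A.3 completes the proof. ∎

### A.4. Proof of Theorem 4.1

We identify gratings with hyperplanes of $\mathbb F_p^D$, and subsets of $\mathbb F_p^D$ with their representatives in a cube of side $p$. On input $H$, the value of $\mathrm{dil}_E$ at the origin is the bit "$H$ meets $E$". Pointwise neurons can evaluate any Boolean circuit of such bits. If $E$ is empty, the constant channel $X\cap X^c$ supplies the bit.

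**Proof for $D=3$.** Fix a nonsquare $\nu\in\mathbb F_p$. For $e\in\mathbb F_p$, let

$$P_e=\{(x,y,z):z=x^2-\nu y^2+e\}.$$

A *vertical* plane, whose equation does not involve $z$, meets each $P_e$ in $p$ points. The plane $z=\alpha x+\beta y+\gamma$ meets $P_e$ above the solutions of

$$\Big(x-\frac\alpha2\Big)^2-\nu\Big(y+\frac\beta{2\nu}\Big)^2=\gamma-e+\frac{\alpha^2}4-\frac{\beta^2}{4\nu}.$$

The left side is a translate of the norm form of $\mathbb F_{p^2}$. It takes the value $0$ once and every other value $p+1$ times. So each nonvertical plane meets exactly one $P_e$ in a single point, where we call it *tangent*. That point lies above $(\alpha/2,-\beta/(2\nu))$. Consequently, each point of each $P_e$ has exactly one tangent plane.

There are at most $2p^4$ non-tangent plane sections of the sets $P_e$, and each has at least $p$ points. For $p\ge23$ we have $2p^4\cdot2^{1-p}<1$. By a union bound, some two-coloring of $\mathbb F_p^3$ makes all these sections contain both colors.

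Fix a labeling. For each $e$ and each color $j$, obtain $E_{e,j}$ from $P_e$ by deleting the points of color $j$ whose tangent plane has label $+1$. A plane that is not tangent to $P_e$ still meets $E_{e,j}$, in a point of the other color. A tangent plane misses $E_{e,j}$ exactly when its point of tangency was deleted.

Hence the union of the $2p$ complemented dilations by the $E_{e,j}$ accepts exactly the nonvertical planes with label $+1$. Repeat the construction with each of the three coordinates in the role of $z$. Every plane is nonvertical for at least one choice, so the union of all $6p$ neurons realizes the labeling. ∎

**Proof for $D=2$.** An *induced matching* of size $m$ consists of points $u_1,\dots,u_m$ and lines $\ell_1,\dots,\ell_m$ of $\mathbb F_p^2$ such that $u_i\in\ell_j$ if and only if $i=j$. Pohoata [18, Theorem 1.3 and (32)] proves that, for a fixed prime $r\ge5$ and all large primes $p\equiv\pm1\pmod r$, there is one with

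$$m\ge c_r\,p^{3/2-2/(r-1)}.$$

We first give each line a short code. Let $F$ contain each point independently with probability $1/p$. For distinct lines $\ell,\ell'$, the probability that $F$ misses $\ell$ and meets $\ell'$ is at least

$$(1-1/p)^p\big(1-(1-1/p)^{p-1}\big)\ge1/8.$$

By a union bound, there are sets $F_1,\dots,F_J$ with $J=O(\log p)$ such that the bits $\kappa_j(\ell)=[\ell\text{ meets }F_j]$ determine $\ell$. These bits cost $O(J)$ neurons.

Next, given an induced matching $(u_i,\ell_i)_{i\in I}$, define

$$U=\{u_i:i\in I\},\qquad U_{j,b}=\{u_i:i\in I,\ \kappa_j(\ell_i)=b\}.$$

We claim that a line $\ell$ is one of the $\ell_i$ if and only if it meets $U$ and misses $U_{j,1-\kappa_j(\ell)}$ for every $j$. Indeed, $\ell_i$ meets $U$ only in $u_i$, so it passes this test. Conversely, if $\ell$ passes the test and contains $u_i$, then $\ell$ and $\ell_i$ have the same code, so they are equal. The test costs $O(J)$ neurons.

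Invertible affine maps preserve induced matchings and act transitively on the $p^2+p$ lines. A random image of Pohoata's matching thus contains a given line with probability $m/(p^2+p)$. So some $O((p^2/m)\log p)$ images cover all lines.

In each image, keep only the pairs whose line has label $+1$. They still form an induced matching. The union of the corresponding tests realizes the labeling, and its size is

$$O\big((p^2/m)\log^2p\big)=O_r\big(p^{1/2+2/(r-1)}\log^2p\big).\qquad∎$$

### A.5. Proof of Theorem 4.2

We implement the classical block convolution by Fourier transform over a finite field [19]. The grid supplies the position-dependent constants.

**Periodic masks.** A translation by a vector of length $O(k)$ is a composition of $O(1)$ dilations by singletons of $\Omega$. Cut $\{0,\dots,L-1\}^D$ into at most $4^D$ pieces, each contained in a translate of $\Omega$. Any $(L\mathbb Z)^D$-periodic set is then a union of at most $4^D$ translates of dilations of the grid by subsets of $\Omega$. So each such set costs $O(1)$ neurons.

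**Arithmetic.** Linnik's theorem [13] states that the least prime congruent to $1$ modulo $m$ is $m^{O(1)}$. Choose a prime $q\equiv1\pmod{L^{D+1}}$ with $q=k^{O(1)}$. Then $q>2k^D$, and $\mathbb F_q$ contains a primitive $L$-th root of unity.

Store an $\mathbb F_q$-valued image in $O(\log k)$ binary channels. Translating it by a vector of length $O(k)$ costs $O(\log k)$ neurons. So does generating any fixed $(L\mathbb Z)^D$-periodic $\mathbb F_q$-valued image. Pointwise addition and multiplication modulo $q$ cost $O(\log^2k)$ neurons, using schoolbook circuits.

**Convolution within blocks.** Partition $\mathbb Z^D$ into the translates of a cube of side $L$ by $(L\mathbb Z)^D$. The in-place radix-two Fourier transform, applied in all blocks at once, has $D\log_2L$ stages. Each stage, and its inverse, has the form

$$f'(x)=\alpha(x)f(x)+\beta(x)f(x+v)+\gamma(x)f(x-v),$$

where $v$ is a fixed vector of length less than $L$ and $\alpha,\beta,\gamma$ are fixed periodic images. A stage therefore costs $O(\log^2k)$ neurons.

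Apply the transform to $\mathbf 1_X$. Multiply by the transform of the reflected kernel, stored as a periodic image in the same bit-reversed order, and invert the transform. This uses $O(\log^3k)$ neurons and yields the cyclic correlation with $w$ in every block. At each $x$ such that $x+\Omega$ lies in a single block, the result is

$$\sum_{y\in\Omega}w_y\mathbf 1_X(x+y)\pmod q .$$

**Assembly.** Run this computation for the $2^D$ partitions with offsets in $\{0,L/2\}^D$. Since $k\le L/2$, every window $x+\Omega$ lies in a block of at least one partition. For each partition, the set of such $x$ is a periodic mask.

The sum lies in $[-k^D,k^D]$ and $q>2k^D$. It is therefore positive exactly when its residue belongs to $\{1,\dots,k^D\}$, which a pointwise circuit of size $O(\log k)$ tests. Intersect each test with its mask and take the union over the partitions. The result is $\chi_w(X)$, and the total size is $O(\log^3k)$. ∎
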